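# False Discovery Rate Control with Fewer Positive Examples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many positive training examples are needed to learn a classifier whose false discovery rate (FDR) is at most $\alpha$. We assume a correctly specified logistic model with features in the unit ball of $\mathbb R^d$, coefficient norm at most $B$, and known prevalence. The feature distribution is arbitrary and unknown. Suppose that a fixed fraction of the positives have local FDR below $\alpha$ by a fixed margin. Then, for every $n$ between a constant and $d$, a rule using $n$ positive examples controls the FDR, with the training sample included in the probability, and has expected recall $\exp(-O(d\log(Bn)/n))$. The number of negative examples it uses is exponential in $d\log(Bn)/n$. If the margin holds on average over the weaker half of the training positives, a convex program gives FDR control and comparable recall with high probability. In the worst case over distributions and prevalences, the exponent is optimal up to its logarithm when $B\gtrsim\sqrt d$ and $n\lesssim d$. When $B\ge d^{12}$, the best recall is $B^{-\Theta(d/n)}$, for $n\lesssim\sqrt d$ under the first guarantee and for $n\lesssim d/\log d$ under the second.

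## 1. Introduction

In many screening problems, confirmed positives are scarce. A laboratory may know a few dozen active compounds, each described by thousands of features, while inactive compounds and untested candidates are plentiful. A classifier that finds most of the positives cannot in general be learned from such data. The user, however, may need only a few new candidates, provided that they are likely to be real.

Scott, Bellala and Willett [12] expressed this requirement by making the false discovery rate (FDR) a performance measure for learned classifiers. Their analysis rests on uniform deviation bounds, and such bounds are now available for VC classes [3]. For linear classifiers in dimension $d$, they certify a small FDR only when the training sample contains on the order of $d$ positives or more. The theory of the logistic maximum likelihood estimate likewise concerns samples at least proportional to the dimension [9, 14].

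In this paper we show that, in the logistic model, FDR control does not need a number of positives that grows with the dimension. Given enough negative examples, the dimension can be paid for in recall instead. With $n\le d$ positives, the best attainable recall $r$ obeys, in the worst case and up to logarithmic factors,

$$n\log(1/r)\asymp d .$$

For example, when $B$ is polynomial in $d$, a sample of $\sqrt d$ positives gives recall $e^{-\tilde O(\sqrt d)}$. A rule that only accepts near copies of the training positives can have recall exponentially small in $d$. We assume no sparsity, and nothing about the distribution of the features beyond boundedness.

Neither the coefficient vector nor the FDR of a candidate classifier can in general be estimated from so few positives. We instead construct a nonnegative estimate of the likelihood ratio that is very noisy but has nearly the right *mean* at each relevant point. This is enough, because the FDR is a ratio of two means. The noise only reduces the number of discoveries.

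### 1.1. Notation

Let $X$ take values in the Euclidean unit ball of $\mathbb R^d$, and let $Y\in\{0,1\}$. Write $P_y$ for the law of $X$ given $Y=y$, and $P_yf=\int f\,dP_y$. The prevalence $\pi=\mathbf P(Y=1)\in(0,1)$ among test points is known. Given $B\ge1$, we call the distribution *logistic* if

$$\ell(x):=\frac{dP_1}{dP_0}(x)=\exp(w\cdot x+w_0),\qquad \|w\|\le B .$$

The parameters $w,w_0$ and the distribution $P_0$ are unknown. The training data are $n$ independent draws from $P_1$ and $N$ independent draws from $P_0$.

A classifier is a function $h$ with values in $[0,1]$, which declares $x$ a discovery with probability $h(x)$. Its recall is $P_1h$, and its FDR is

$$\mathcal R_D(h):=\frac{(1-\pi)P_0h}{(1-\pi)P_0h+\pi P_1h}.$$

As in [12], the FDR is infinite if there are no discoveries. Fix $0<\alpha<1$ and set

$$t:=\frac{(1-\pi)(1-\alpha)}{\pi\alpha}.$$

Then $\mathcal R_D(h)\le\alpha$ if and only if $P_1h\ge tP_0h$ and $P_1h>0$. We assume $t\ge1$, since otherwise $h\equiv1$ is feasible. Each such $t$ arises, for any $\alpha$, from a suitable prevalence.

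The inequality $\ell(x)\ge t$ says that the local FDR $\mathbf P(Y=0\mid X=x)$ is at most $\alpha$. For $\epsilon,p\in(0,1]$, let $\mathcal P(\epsilon,p)$ be the set of logistic distributions with

$$P_1(\ell\ge e^\epsilon t)\ge p. \tag{1}$$

A condition of this form holds whenever the constraint is strictly feasible. Indeed, if some $h$ has recall $r$ and $P_1h\ge e^{2\epsilon}tP_0h$, then $P_1(h\mathbf 1_{\{\ell<e^\epsilon t\}})\le e^{-\epsilon}r$, so (1) holds with $p=(1-e^{-\epsilon})r$.

A learning rule $\widehat h$ has *marginal FDR* at most $\alpha$ if

$$\mathbf E\,P_1\widehat h\ \ge\ t\,\mathbf E\,P_0\widehat h\qquad\text{and}\qquad \mathbf E\,P_1\widehat h>0, \tag{2}$$

where $\mathbf E$ is over the training data. Logarithms are natural, and $c,C,d_0$ denote positive absolute constants.

### 1.2. Related Concepts

Condition (2) says that $\mathbf P(Y=0\mid\text{discovery})\le\alpha$ when the probability covers both the training data and the test point. This conditional probability is the form in which Storey [13] interprets the positive FDR. For a test batch of any size, it is the expected number of false discoveries divided by the expected number of discoveries. It does not promise that a typical training sample produces a good classifier. Section 4 gives that stronger guarantee under a stronger condition, and shows that (1) alone cannot give it.

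Our estimate conditions on a rounded sufficient statistic within matched sets of cases and controls. Matched sets are classical in conditional logistic regression [8], and the estimate is a relative of the Rao–Blackwell estimate of a density. Resampling given an approximately sufficient statistic is used for testing by Barber and Janson [5]. Axelrod et al. [2] use sufficiency to enlarge a sample, in some models from too few observations to learn the distribution. These works do not concern FDR or recall. The direct-sum step in Lemma 2 is standard in information complexity [4].

The rule in Section 4 uses the reduced convex hulls that underlie support vector machines [6]. It is also related to Owen's observation [10] that logistic regression with infinitely many negatives depends on the positives only through their mean.

### 1.3. Connections to Learning from Separable Data

When the classes are separable, a tradeoff of the above form follows from counting. In a list of $e^D$ halfspaces, any member containing all $n$ positives has recall at least about $e^{-D/n}$. Enough negatives then force its false positive rate far below this value. Patel and Vempala [11] use a volumetric form of this argument to learn intersections of halfspaces, following the use of small, nearly pure regions by Alman, Patel and Servedio [1]. We use the argument of [11] for the nearly separable case of each of our two learning theorems.

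When the classes overlap, the argument fails. The best classifier now has a fixed, nonzero false positive rate, and matching that rate while losing a factor $e^{D/n}$ in recall ruins the FDR. True and false discoveries must be reduced *by the same factor*. Section 5.3 shows that no argument based on codelength alone can achieve this. To our knowledge, the tradeoff was not previously known for overlapping classes with an arbitrary feature distribution.

### 1.4. Overview

Section 2 constructs the likelihood ratio estimate. Section 3 uses it to prove the main theorem. Section 4 treats guarantees that hold with high probability over the training sample. Section 5 proves limits on the recall of any rule, and Section 6 discusses what remains open.

## 2. Estimating the Likelihood Ratio by Swapping

Fix integers $\nu,m\ge1$ and a number $0<\xi\le1/2$. A sum of $\nu$ feature vectors lies in the ball of radius $\nu$. This ball has a $\xi/(2B)$-net of at most $e^D$ points, for any

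$$D\ge d\log(1+4B\nu/\xi).$$

The *code* of $\nu$ vectors is the net point nearest to their sum, with ties broken in a fixed order. Two tuples with the same code have sums within $\xi/B$ of each other. Hence

$$\text{their products }\textstyle\prod_i\ell(x_i)\text{ agree within a factor }e^{\xi}. \tag{3}$$

Given a test point $x$, form an array $W$ with rows $1,\dots,\nu$ and columns $0,\dots,m$. Put $W_{10}=x$. Fill the rest of row 1 with one training positive and $m-1$ training negatives. Fill every other row with one positive and $m$ negatives.

A *selection* $J\in\{0,\dots,m\}^\nu$ chooses one entry from each row. Let $J^\circ$ select the training positives. Among all selections with the same code as $J^\circ$, let $q$ be the fraction that use the test point. Since $J^\circ$ does not use it, $q<1$. Define

$$\widehat\ell(x):=\frac{mq}{1-q}.$$

Thus $x$ scores highly if it often belongs to a set that could be swapped for the positives with almost no change in their sum.

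The analysis uses a second experiment, with expectation $\mathbf E^x$, in which $x$ is *planted* as the positive of row 1. That row now consists of $x$ and $m$ negatives. The other rows are as before, and $J^\circ$ selects $x$ and their positives. The fraction $q$ is defined in the same way.

**Lemma 1.** *For every $x$ and every measurable $F\ge0$, the quantities*

$$\mathbf E\big[\widehat\ell(x)F(q)\big]\qquad\text{and}\qquad \ell(x)\,\mathbf E^x\big[F(q)\mathbf 1_{\{q<1\}}\big]$$

*agree within a factor $e^\xi$.*

*Proof.* Permuting the training points within a row does not change $q$. We may therefore place them in uniformly random order, keeping $W_{10}=x$. Let $\mathbf E_0$ refer to an array with $W_{10}=x$ and all other entries drawn independently from $P_0$. Write $\Lambda(J)=\prod_i\ell(W_{iJ_i})$.

Relative to the law of this array and counting measure, $(W,J^\circ)$ has density

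$$\frac{\Lambda(J)\mathbf 1_{\{J_1\ne0\}}}{m(m+1)^{\nu-1}}\qquad\text{and}\qquad\frac{\Lambda(J)\mathbf 1_{\{J_1=0\}}}{\ell(x)(m+1)^{\nu-1}}$$

in the actual and planted experiments, respectively.

Group the selections by their code. Split each group $\mathcal C$ into the part $\mathcal C_0$ with $J_1=0$ and the remainder $\mathcal C_+$. Put $q_{\mathcal C}=|\mathcal C_0|/|\mathcal C|$. The two quantities in the lemma equal $(m+1)^{1-\nu}$ times

$$\mathbf E_0\sum_{\mathcal C}F(q_{\mathcal C})\frac{|\mathcal C_0|}{|\mathcal C_+|}\sum_{J\in\mathcal C_+}\Lambda(J)
\qquad\text{and}\qquad
\mathbf E_0\sum_{\mathcal C}F(q_{\mathcal C})\sum_{J\in\mathcal C_0}\Lambda(J).$$

Both outer sums run over the groups whose two parts are nonempty. By (3), the averages of $\Lambda$ over $\mathcal C_+$ and over $\mathcal C_0$ agree within a factor $e^\xi$. $\square$

Taking $F=1$ gives $\mathbf E\widehat\ell(x)\le e^\xi\ell(x)$ at every point. For a matching lower bound, we must show that $q$ is usually small in the planted experiment. The reason is that the code carries at most $D$ nats, shared among $\nu$ rows. In the planted experiment, define

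$$\mu:=\frac{\ell(x)}{\sum_{j=0}^m\ell(W_{1j})},\qquad \iota(x):=\mathbf E^x\log^+(q/\mu).$$

**Lemma 2.** $P_1\iota\le D/\nu+1$.

*Proof.* Draw $x$ from $P_1$, run the planted experiment, and shuffle every row, including the position of $x$. The rows are now independent and identically distributed. Given $W$, the coordinates of $J^\circ$ are independent, with $\mathbf P(J^\circ_i=j\mid W)\propto\ell(W_{ij})$.

Let $U$ be the code of $J^\circ$. By symmetry of the rows and conditional independence, the conditional mutual informations satisfy

$$\nu\,I(U;J_1^\circ\mid W)=\sum_iI(U;J^\circ_i\mid W)\le I(U;J^\circ\mid W)\le D .$$

Let $q^*$ be the conditional probability, given $(W,U)$, of the realized value of $J^\circ_1$. The corresponding probability given $W$ alone is $\mu$. Therefore

$$\mathbf E\log(q^*/\mu)=I(U;J_1^\circ\mid W)\le D/\nu .$$

Also $\mathbf E(\mu/q^*)\le1$ and $\log^+y\le y/e$, so $\mathbf E\log^+(q^*/\mu)\le D/\nu+1/e$.

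Given $(W,U)$, the law of $J^\circ$ is proportional to $\Lambda$ on the selections with code $U$. Hence (3) gives $q\le e^\xi q^*$. The lemma follows because $\xi+1/e\le1$. $\square$

## 3. Constraining FDR

Multiplying $k$ independent copies of $\widehat\ell(x)$ gives a score whose mean is at most about $\ell(x)^k$. For large $k$, this suppresses points of low likelihood ratio. Truncating the score turns it into a classifier, and Lemma 2 bounds the recall that is lost. Set

$$k:=1+\Big\lceil\frac2\epsilon\log\frac{256}{\epsilon p}\Big\rceil,\qquad D:=d\log(9Bn),\qquad \Gamma:=\frac kp\Big(1+\frac{kD}{n}\Big).$$

**Theorem 1.** *Let $n\ge\max\{k,32/p\}$ and $N\ge t\,n^2e^{70\Gamma}$. There is a learning rule $\widehat h$, depending only on the data and on $(B,t,\epsilon,p)$, that for every distribution in $\mathcal P(\epsilon,p)$ has marginal FDR at most $\alpha$ and satisfies*

$$\mathbf E\,P_1\widehat h\ge e^{-36\Gamma}.$$

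The required number of positives does not depend on $d$, $B$, $\alpha$ or the prevalence. For fixed $\epsilon,p$ and $n\le d$, the exponent is $O(d\log(Bn)/n)$. The rule counts selections, and we make no claim that it is computationally efficient.

Swapping is ineffective where $\ell$ is so large that no training negatives resemble the positives. To cover that case we use a finite family of halfspaces. All sets are understood as subsets of the unit ball.

**Lemma 3.** *For $R\ge1$, there is a family $\mathcal G_R$ of at most $(9R)^{d+1}$ halfspaces with the following property. Whenever $\|v\|\le R$ and $|u|\le R$, some $G\in\mathcal G_R$ satisfies*

$$\{v\cdot x>u\}\subseteq G\subseteq\{v\cdot x>u-1\}.$$

*Proof.* Take $G=\{v'\cdot x\ge u'\}$. Here $v'$ is the point nearest to $v$ in a $1/4$-net of the ball of radius $R$, and $u'$ is the multiple of $1/2$ in $(u-3/4,u-1/4]$. There are at most $(1+8R)^d$ choices of $v'$ and $4R+2$ choices of $u'$. $\square$

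*Proof of Theorem 1.* Let $\nu=\lfloor n/k\rfloor$, $\xi=1/(2k)$ and $s=e^\epsilon t$. The value of $D$ above is then admissible in Section 2. Define, in order,

$$a:=\frac{16k}{p}\Big(\frac D\nu+1\Big),\qquad K:=e^a\Big(\frac8p\Big)^k,\qquad r:=\frac p{16K},$$

$$N':=\Big\lceil\frac{24Dt}{\epsilon r}\Big\rceil,\qquad L:=4eN',\qquad m:=\Big\lceil\frac{8Le^a}{p}\Big\rceil .$$

Compute $\widehat\ell_1,\dots,\widehat\ell_k$ from $k$ disjoint batches of data, and let

$$\widehat h_1(x):=\min\Big\{1,\ \frac{\Pi(x)}{Ks^k}\Big\},\qquad \Pi(x):=\prod_{b=1}^k\widehat\ell_b(x).$$

Let $\widehat h_2$ be the indicator of the first member of $\mathcal G_B$ that contains at least $pn/4$ of the positives and none of the first $N'$ negatives. Set $\widehat h_2=0$ if there is no such member. The rule is

$$\widehat h:=(\widehat h_1+\widehat h_2)/2 .$$

The two parts may share data, since we only add their expectations.

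We first show that

$$\mathbf E\,P_1(\widehat h_1+\widehat h_2)\ge r. \tag{4}$$

By (1), either $P_1(s\le\ell\le L)\ge p/2$ or $P_1(\ell>L)\ge p/2$.

*First case: $P_1(s\le\ell\le L)\ge p/2$.* By Lemma 2 and Markov's inequality, the set

$$A:=\{x:\ s\le\ell(x)\le L,\ \iota(x)\le a/(4k)\}$$

has $P_1(A)\ge p/4$. Fix $x\in A$ and run $k$ independent planted experiments. With probability at least $3/4$,

$$\sum_b\log^+(q_b/\mu_b)\le a. \tag{5}$$

In experiment $b$, let $\Sigma_b$ be the sum of $\ell\mathbf 1_{\{\ell\le L\}}$ over the $m$ negatives of row 1. Its mean is $mP_1(\ell\le L)\ge mp/2$, and its variance is at most $L$ times its mean. Chebyshev's inequality gives

$$\mathbf P(\Sigma_b<mp/4)\le \frac{8L}{mp}\le e^{-a}\le\frac1{4k}.$$

Hence, with probability at least $1/2$, (5) holds and $\mu_b\le4\ell(x)/(mp)$ for every $b$. On this event, every $q_b$ is at most $4Le^a/(mp)\le1/2$, and

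$$\Pi=\prod_b\frac{mq_b}{1-q_b}\le\prod_b2mq_b\le e^a\Big(\frac{8\ell(x)}p\Big)^k=K\ell(x)^k .$$

Write $\widehat h_1=\Pi\cdot\min\{1/\Pi,1/(Ks^k)\}$ and apply Lemma 1 to each batch in turn. This gives

$$\mathbf E\,\widehat h_1(x)\ge e^{-k\xi}\ell(x)^k\,\mathbf E^x\Big[\min\Big\{\frac1\Pi,\frac1{Ks^k}\Big\}\mathbf 1_{\{\max_bq_b<1\}}\Big]\ge\frac{e^{-1/2}}{2K}\ge\frac1{4K},$$

where we used $\ell(x)\ge s$. Integrating over $A$ proves (4).

*Second case: $P_1(\ell>L)\ge p/2$.* The set $\{\ell>L\}$ is nonempty. It is not the whole ball, because $P_0\ell=1$. It therefore equals $\{w\cdot x>u\}$ for some $|u|\le B$. By Lemma 3, some $G^*\in\mathcal G_B$ satisfies

$$\{\ell>L\}\subseteq G^*\subseteq\{\ell>L/e\}.$$

Thus $P_1(G^*)\ge p/2$ and $P_0(G^*)\le e/L$. Each of the following events has probability at most $1/4$.

- $G^*$ contains one of the first $N'$ negatives. The probability is at most $N'e/L$.
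- $G^*$ contains fewer than $pn/4$ positives. By Chebyshev's inequality, the probability is at most $8/(pn)$.
- Some $G\in\mathcal G_B$ with $P_1(G)<e^{-a}$ contains at least $pn/4$ positives. Since $|\mathcal G_B|\le e^{2D}$, the probability is at most $e^{2D}2^ne^{-apn/4}\le e^{-2D-3n}$.

If none occurs, then $P_1\widehat h_2\ge e^{-a}$. So $\mathbf E\,P_1\widehat h_2\ge e^{-a}/4\ge r$, and (4) holds again.

We next bound the false discoveries, in both cases at once. By Lemma 1 and independence,

$$\mathbf E\,\widehat h_1(x)\le\frac2K\Big(\frac{\ell(x)}s\Big)^k\qquad\text{for every }x .$$

Using $P_0\ell=1$ and the choice of $k$,

$$\int_{\{\ell<e^{\epsilon/2}t\}}\mathbf E\,\widehat h_1\,dP_0\le\frac{2}{Ks}e^{-(k-1)\epsilon/2}\le\frac{\epsilon r}{8t}.$$

On the complementary set, $dP_0\le e^{-\epsilon/2}t^{-1}dP_1$.

For the second part of the rule, $\mathbf P(P_0\widehat h_2>y)\le|\mathcal G_B|e^{-N'y}$ for every $y>0$. Integrating gives

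$$\mathbf E\,P_0\widehat h_2\le\frac{2D+1}{N'}\le\frac{\epsilon r}{8t}.$$

Combining these bounds with (4),

$$t\,\mathbf E\,P_0(\widehat h_1+\widehat h_2)\le\Big(e^{-\epsilon/2}+\frac\epsilon4\Big)\mathbf E\,P_1(\widehat h_1+\widehat h_2).$$

The factor in parentheses is at most one, which proves (2).

It remains to check the constants. We have $\Gamma\ge12/p$ and $\nu\ge n/(2k)$. Hence $a\le32\Gamma$, $\log K\le35\Gamma$, and the expected recall is at least $r/2\ge e^{-36\Gamma}$. The rule uses at most $nm$ negatives. Since $D\le n\Gamma$ and $1/(\epsilon p)\le\Gamma$,

$$nm\le\frac{2500\,nDte^a}{\epsilon pr}\le2500\,\Gamma^2e^{68\Gamma}\,tn^2\le e^{70\Gamma}tn^2 .\qquad\square$$

The proof uses $P_0$ only as a distribution against which $P_1$ has a log-linear density. Consequently, if $\log\mathbf P(Y=1\mid X=x)$ is affine with slope of norm at most $B$, unlabeled examples can replace the negatives. One takes $P_0$ to be the law of $X$ and $t=(1-\alpha)/\pi$.

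## 4. Guarantees for a Given Training Sample

Theorem 1 attains the precision of the strongest positives, in the marginal sense. We now attain the precision of the weaker positives, with high probability and by convex programming. For $0<\epsilon\le1$ and $0<\delta\le1/2$, set

$$\rho:=\frac14\Big(\frac\delta2\Big)^{2/n}\Big(\frac{18B}\epsilon\Big)^{-2(d+1)/n},\qquad z:=\frac\rho{2t},\qquad\tau:=\frac\epsilon{2B}.$$

Let $X_1,\dots,X_n$ be the positives, and let $\mathcal K$ be the convex hull of all averages of $\lceil n/2\rceil$ of them. With $\widehat P_0$ the empirical distribution of the negatives, let

$$\mathcal Z:=\{\widehat P_0(gX)/z:\ 0\le g\le1,\ \widehat P_0g=z\}.$$

This is the set of centroids of portions of the negative sample of mass $z$. Finding the closest points of $\mathcal K$ and $\mathcal Z$ is a convex quadratic program in $n+N$ weights. The rule has two cases.

*The distance exceeds $\tau$.* Choose a unit vector $v$ such that $\min_{\mathcal K}v\cdot x>u+\tau$, where $u=\max_{\mathcal Z}v\cdot x$. Output $\widehat h=\mathbf 1_{\{v\cdot x>u\}}$.

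*The distance is at most $\tau$.* Choose $\bar x\in\mathcal Z$ within $\tau$ of $\mathcal K$. Output a convex combination $\widehat h$ of halfspace indicators with $\widehat P_0\widehat h=z$ and $\widehat P_0(\widehat hX)=z\bar x$.

Such a combination exists, with at most $d+2$ terms. Indeed, the set $\{(\widehat P_0g,\widehat P_0(gX)):0\le g\le1\}$ is a polytope in $\mathbb R^{d+1}$. Each vertex uniquely maximizes a linear functional, and so is attained by a halfspace indicator. Carathéodory's theorem then applies.

**Theorem 2.** *Let $n\ge1$ and $N\ge C(d+\log(1/\delta))\big(Bt/(\epsilon\rho)\big)^2$. For every logistic distribution, the following holds with probability at least $1-\delta$. If the $\lceil n/2\rceil$ smallest values among $\log\ell(X_1),\dots,\log\ell(X_n)$ have average at least $\log t+\epsilon$, then*

$$\mathcal R_D(\widehat h)\le\alpha\qquad\text{and}\qquad P_1\widehat h\ge\rho/4 .$$

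In particular, on $\mathcal P(\epsilon,1-\delta/n)$ both conclusions hold with probability at least $1-2\delta$. The classes need not be separable.

*Proof.* We use the standard VC bound [7, Section 3] for the negatives. For a fixed function $|\varphi|\le1$, with probability at least $1-\delta/4$,

$$|(P_0-\widehat P_0)(\varphi\mathbf 1_H)|\le C\sqrt{(d+\log(1/\delta))/N}\qquad\text{for all halfspaces }H .$$

Apply it to $\varphi=1$ and to $\varphi(x)=w\cdot x/B$. By the choice of $N$, both deviations are at most $\eta:=z\epsilon/(6B)$. The same then holds for convex combinations of halfspace indicators.

Also, except with probability $|\mathcal G_{1/\tau}|\,2^n\rho^{n/2}\le\delta/2$, every $G\in\mathcal G_{1/\tau}$ containing at least $n/2$ positives has $P_1(G)\ge\rho$. Assume that all these events occur.

In the first case of the rule, $\widehat P_0\widehat h<z$. Otherwise a multiple of $\widehat h$ would define a point of $\mathcal Z$ with $v\cdot x>u$. Hence $P_0\widehat h\le2z=\rho/t$.

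Fewer than $\lceil n/2\rceil$ positives satisfy $v\cdot x\le u+\tau$, since an average of that many lies in $\mathcal K$. Lemma 3, applied to $v/\tau$, gives $G\in\mathcal G_{1/\tau}$ with

$$\{v\cdot x>u+\tau\}\subseteq G\subseteq\{v\cdot x>u\}.$$

This $G$ contains at least $n/2$ positives. Therefore $P_1\widehat h\ge\rho\ge tP_0\widehat h$.

In the second case, let $f=\log(\ell/t)$. This function is affine, and the hypothesis says that $f\ge\epsilon$ on $\mathcal K$. So $f(\bar x)\ge\epsilon-B\tau=\epsilon/2$, and for all $x$,

$$\frac{\ell(x)}t-1\ge f(x)\ge f_0(x):=w\cdot(x-\bar x)+\frac\epsilon2 .$$

By construction, $\widehat P_0(f_0\widehat h)=z\epsilon/2$. Replacing $\widehat P_0$ by $P_0$ changes this by at most $B\eta+(B+1/2)\eta\le z\epsilon/2$. Therefore

$$P_1\widehat h/t-P_0\widehat h\ge P_0(f_0\widehat h)\ge0 .$$

Finally, $P_0\widehat h\ge z-\eta\ge z/2$, so $P_1\widehat h\ge tz/2=\rho/4$. $\square$

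The next result shows that the two theorems cannot be merged into a high-probability guarantee under (1) alone.

**Proposition 1.** *Let $d$ be a multiple of $1000$, $B\ge\sqrt d$, $t=36$ and $n\le\sqrt d/10$. For every $N$ and every rule, some distribution in $\mathcal P(1,1/10)$ has $\mathbf P(\mathcal R_D(\widehat h)\le\alpha)<1/2$.*

*Proof.* Let $P_0$ be uniform on the $d$ standard basis vectors, and let $S$ be a uniformly random subset of $d/1000$ of them. Set $\ell=100$ on $S$ and $\ell=100/111$ on the others. This is logistic with $\|w\|\le\sqrt d$. Moreover $P_1(S)=1/10$ and $100\ge et$.

Since $P_0\ell^2\le11$, two positives coincide with probability at most $11n^2/(2d)\le0.055$. Suppose that they are distinct. By symmetry, each of them then lies in $S$ with posterior probability at most $0.1/0.945<0.11$. Each other basis vector lies in $S$ with posterior probability at most $(d/1000)/(d-n)<0.11$.

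The posterior mean of $\ell$ is therefore at most $12$ at every basis vector. The same bound holds for the posterior mean of $P_1\widehat h/P_0\widehat h$ whenever $P_0\widehat h>0$. By Markov's inequality, this ratio reaches $36$ with posterior probability at most $1/3$. Averaged over $S$, the probability that $\mathcal R_D(\widehat h)\le\alpha$ is at most $1/3+0.055$. $\square$

## 5. Limits on Recall

In each family below, all members share the same $P_0$. The bounds therefore hold for every $N$, and even when $P_0$ is known.

Place a prior on the family, and let $\bar\ell$ be the posterior mean of $\ell$ given the positives. Let $\overline{\mathbf E}$ denote expectation over the prior, the training data and an independent $X\sim P_0$. Averaged over the prior, the expected recall of a rule is

$$\bar r=\overline{\mathbf E}\big[\widehat h(X)\bar\ell(X)\big].$$

If (2) holds for every member, then $\overline{\mathbf E}\,\widehat h(X)\le\bar r/t$. For $\lambda\ge1$, Hölder's inequality gives $\bar r\le(\overline{\mathbf E}\,\bar\ell^\lambda)^{1/\lambda}(\bar r/t)^{1-1/\lambda}$. Rearranging,

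$$\bar r\le t^{1-\lambda}\,\overline{\mathbf E}\,\bar\ell^\lambda. \tag{6}$$

### 5.1. Dimension, Sample Size and Margin

**Theorem 3.** *Let $d\ge d_0$, $0<\epsilon\le1$, $B\ge4\epsilon\sqrt d$, $t=e^\epsilon$ and $n\le d/(512\epsilon^2)$. If a rule has marginal FDR at most $\alpha$ throughout $\mathcal P(\epsilon,1/4)$, then for some member*

$$\mathbf E\,P_1\widehat h\le\exp\Big(\epsilon-\frac d{1024\,n\epsilon^2}\Big).$$

For $p=1/4$ and $n\le d$, the exponent in Theorem 1 is $d/(n\epsilon^2)$ times logarithmic factors. It is thus optimal, up to those factors, in all three parameters. The theorem also shows that constant recall requires $n$ of order $d/\epsilon^2$.

*Proof.* Write $x=\zeta/\sqrt d$, and let $\zeta$ be uniform on $\{\pm1\}^d$ under $P_0$. Take $w=4\epsilon\sigma$, with $\sigma$ uniform on $\{\pm1\}^d$. Put $\beta=4\epsilon/\sqrt d$ and $\theta=\tanh\beta$. Then

$$\ell=\prod_i(1+\theta\sigma_i\zeta_i).$$

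Under $P_1$, the variable $\log\ell$ is a sum of $d$ independent, identically distributed two-valued terms. Its mean is nonnegative and its standard deviation is $4\epsilon\sqrt{1-\theta^2}$. A standard normal variable exceeds $1/2$ with probability above $0.3$. The Berry–Esseen theorem therefore gives $P_1(\log\ell\ge2\epsilon)\ge1/4$ for $d\ge d_0$, so the family lies in $\mathcal P(\epsilon,1/4)$.

Let $T_i$ be the sum of the $i$th signs of the positives. The $T_i$ are independent and symmetric, and

$$\bar\ell=\prod_i\big(1+\theta\tanh(\beta T_i)\zeta_i\big).$$

By Hoeffding's lemma and $n\theta^2\le1$,

$$\overline{\mathbf E}\cosh(yT_i)\le e^{ny^2/2}\cosh(n\theta y)\le e^{ny^2}.$$

Using $1+y\le e^y$ and averaging first over $\zeta$, we get

$$\overline{\mathbf E}\,\bar\ell^\lambda\le\prod_i\overline{\mathbf E}\cosh(\lambda\beta^2T_i)\le\exp(256\lambda^2n\epsilon^4/d).$$

Now apply (6) with $\lambda=d/(512n\epsilon^3)\ge1$. $\square$

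### 5.2. The Logarithmic Factor

**Theorem 4.** *Let $d\ge d_0$ and $B\ge d^{12}$. In each case below, there is a value of $t$ for which the statement holds with $\mathcal P=\mathcal P(1,1-1/(8n))$.*

*(a) Let $n\le\sqrt d/7$. A rule with marginal FDR at most $\alpha$ throughout $\mathcal P$ has expected recall at most $B^{-cd/n}$ for some member.*

*(b) Let $n\le cd/\log d$. Suppose that, for every member of $\mathcal P$, a rule satisfies both $\mathcal R_D(\widehat h)\le\alpha$ and $P_1\widehat h\ge r$ with probability at least $3/4$. Then $r\le B^{-cd/n}$.*

Combining (a) with Theorem 1, for $n$ above an absolute constant, shows that the best worst-case expected recall is $B^{-\Theta(d/n)}$. Combining (b) with Theorem 2 gives the same order for high-probability guarantees.

*Proof.* Let $M=\lfloor B^{1/12}\rfloor\ge d$, and write $[M]=\{1,\dots,M\}$. For $j$ with $49j^2\le d$, a *block* is a pair $(u,y)\in[M]^{6j}\times[M^3]^j$. A negative block is uniform. In an *ideal positive* block, $u$ is uniform and $y=Au$. The hidden matrix $A$ has the uniform prior on $[M]^{j\times6j}$.

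**Lemma 4.** *Let $A'$ be an independent draw from the posterior of $A$ given at most $j$ ideal positive blocks. For a fresh uniform $u$,*

$$\mathbf P(Au=A'u)\le2M^{-j}.$$

*Proof.* Condition on the inputs $u$ of the observed blocks. The pairs $(a,a')$ of corresponding rows of $A$ and $A'$ are then independent. The observed outputs divide the $M^{6j}$ possible rows into at most $M^{3j}$ cells, and $a'$ is uniform on the cell of $a$.

An affine subspace of dimension $i$ contains at most $M^i$ points of $[M]^{6j}$. So, for any fixed subspace $V$ of dimension at most $j$,

$$\mathbf P(a'-a\in V)\le\mathbf E\frac{M^j}{|\text{cell of }a|}\le M^{j+3j-6j}.$$

Exposing the rows in turn, $A-A'$ has rank $j$ except with probability $jM^{-2j}\le M^{-j}$. When it has rank $j$, its kernel contains $u$ with probability at most $M^{-j}$. $\square$

We use $b=\lfloor d/(49j^2)\rfloor\ge d/(98j^2)$ independent hidden matrices, in one of two ways.

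*If $n\le\sqrt d/7$*, take $j=n$. An example consists of $b$ independent blocks, one for each matrix. Put $T=M^{3jb}$ and $\gamma=(2M^{-j})^b$, and let $\Omega$ be the certain event.

*If $\sqrt d/7<n\le cd/\log d$*, take $j=\lfloor d/(600n)\rfloor$. An example consists of a uniformly chosen index in $[b]$ and one block for that matrix. Put $T=M^{3j}$ and $\gamma=2M^{-j}$. Let $\Omega$ be the event that no index occurs in more than $j$ training positives. Since $n/b\le j/6$, Chernoff's bound shows that $\Omega$ fails with probability at most $d2^{-j}$. This is at most $1/8$ for small $c$.

In both constructions, the ideal likelihood ratio equals $T$ on examples that satisfy their equations and zero elsewhere. Averaging $\bar\ell^2$ over the uniform outputs gives $T$ times the probability that two posterior draws predict the same outputs. By Lemma 4, in the ideal model,

$$\overline{\mathbf E}\big[\bar\ell^2\mathbf 1_\Omega\big]\le\gamma T. \tag{7}$$

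We now approximate the ideal model by a logistic one. As features, take all $49j^2$ products of two coordinates within each block, with zeros for absent blocks and for padding. Divide them by $\sqrt dM^6$, so that $\|x\|\le1$. Let

$$\ell\propto\exp\Big(-\kappa\sum_{\text{blocks}}\|y-Au\|^2\Big),\qquad\kappa:=\log\big(4(n+1)T^3\big)\le M^2 .$$

The quadratic forms have entries of magnitude at most $M^3$, so $\|w\|\le\kappa dM^9\le B$.

The equations hold with $P_0$-probability $1/T$, and any violation makes the sum at least one. Hence $P_1$ gives violations mass at most $Te^{-\kappa}$, and $\ell\ge T/2$ where the equations hold. With $t=T/6$, the family lies in $\mathcal P$. Conditioned on the equations, $P_1$ is the ideal law. So $n+1$ positives are within total variation distance $\eta=1/(4T^2)$ of ideal ones.

Consider any rule that vanishes off $\Omega$ and satisfies

$$\mathbf E\,P_1\widehat h\ge(t/2)\,\mathbf E\,P_0\widehat h \tag{8}$$

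throughout the family. Its average false positive rate is at most $12\bar r/T$. Passing to the ideal model and using Cauchy–Schwarz with (7),

$$\bar r\le\eta+\sqrt{\gamma T\,(12\bar r/T+\eta)}\le\gamma+\sqrt{\gamma(12\bar r+\gamma)},$$

since $\gamma\ge1/T$. It follows that $\bar r\le14\gamma$. In both constructions, $28\gamma\le B^{-cd/n}$ for large $d_0$ and small $c$. This proves (a).

For (b), assume $r>0$. Multiply the given rule by $\mathbf 1_\Omega\min\{1,r/(tP_0\widehat h)\}$. The new rule always has false positive rate at most $r/t$. Its recall is at least $r$ whenever the original rule succeeds and $\Omega$ occurs, which has probability at least $3/4-1/8-\eta\ge1/2$. It therefore satisfies (8), and $r/2\le\bar r\le14\gamma$. $\square$

### 5.3. Codelength Alone Does Not Suffice

One might hope to replace $d\log(Bn)$ in Theorem 1 by the codelength of an arbitrary finite model. This is not possible.

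Let $P_0$ be uniform on $\{\pm1\}^j$, and let $\ell=1+\chi$ for a uniformly random nonconstant parity function $\chi$. The model has codelength at most $j$. With $t=3/2$, condition (1) holds with $p=1$ and $\epsilon=\log(4/3)$.

After $n<j$ positives, the posterior is uniform on at least $2^{j-n}-1$ parities. By orthogonality, $\overline{\mathbf E}(\bar\ell-1)^2\le1/(2^{j-n}-1)$. Under (2), Cauchy–Schwarz gives

$$\frac{\bar r}3\le\overline{\mathbf E}\big[\widehat h(\bar\ell-1)\big]\le\sqrt{\frac{2\bar r/3}{2^{j-n}-1}},$$

so $\bar r\le6/(2^{j-n}-1)$. At $n=j/2$ this is exponentially small, whereas $e^{-O(j/n)}$ is constant.

## 6. Conclusion

In a correctly specified logistic model with bounded features and abundant negative examples, reliable discoveries can be made from far fewer positives than are needed for constant recall. A number of positives independent of the dimension suffices for marginal FDR control. The worst-case cost in recall is $e^{-d/n}$, up to constant and logarithmic factors in the exponent. Classifiers that make very few discoveries are set aside in the consistency analysis of [12], because their FDR cannot be estimated. With fewer positives than dimensions, they may be the only classifiers whose FDR can be controlled.

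Several questions remain open. We do not know whether the logarithm in Theorem 1 is needed when $n\gg\sqrt d$, or whether its guarantee can be attained in time polynomial in the size of the data. We have not determined the smallest number of negatives that gives the optimal recall. Finally, our proofs rely on the model being correct. It would be interesting to know whether the same tradeoff holds when $\mathbf P(Y=1\mid X=x)$ is an arbitrary increasing function of $w\cdot x$.
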